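# A Short Proof of Consensus for the Distributed Social Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social sampling, the agents of a network try to learn the histogram of their initial opinions while sending one random sample per round. Liu, He and Fang proved almost sure consensus for independent doubly stochastic weights with uniformly jointly connected mean graphs, regularly decreasing step sizes, and sampling distributions that approach the estimates. We give a short, self-contained proof under the same assumptions. After the tail of the noise series is added to the state, a whole connectivity window acts as one step on a connected graph, and a scalar inequality finishes the argument. The common value converges if the sampling bias is of the order of the step size, and it is the true histogram if the update conserves the network average. An example shows that it need not converge in general. The same scalar inequality gives asymptotic normality of the disagreement for identically distributed weights, under further conditions on stability, bias and sample covariance. Here the published covariance formula needs a correction when the network is random.

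**Index Terms.** Opinion formation; social sampling; consensus; random networks; stochastic approximation; asymptotic normality.

## I. Introduction

Repeated averaging among neighbors is a basic model of how a group forms a common opinion [2]. When the object of agreement is a whole distribution, exchanging complete estimates is expensive. In the social sampling protocol of Sarwate and Javidi [3], each agent sends only one opinion, drawn at random according to its current estimate. Decreasing step sizes average out the resulting noise.

Sarwate and Javidi deduced almost sure convergence from a general stochastic approximation theorem [4], assuming that the mean dynamics approach a fixed symmetric matrix. Liu, He and Fang [1] allowed directed mean graphs that are connected only over time windows, and a sampling bias that merely tends to zero. Their consensus theorem [1, Theorem IV.1] is the subject of this paper. Its proof changes to an orthogonal basis and uses Perron's theorem to verify the hypotheses of a convergence lemma of Fang, Chen and Wen [5] for time-varying linear recursions. That lemma supplies the convergence. Asymptotic normality is likewise reduced in [1] to a theorem of Chen [6].

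There is a parallel literature on averaging with noisy measurements. Huang and Manton [7] treated fixed graphs, and Li and Zhang [8] treated switching balanced graphs. Li and Wang [9] covered dependent random graphs and multiplicative noise. Their six-step proof bounds second moments, expands products of transition matrices over a window, and estimates the cross terms with the noise. Their model has no bias term. When each step contracts the disagreement in expectation, up to summable errors, a one-step supermartingale argument suffices, as in the recent work [10]. Under the assumptions of [1], a single step need not contract and the bias need not be summable.

This paper makes three contributions.

(i) We prove the consensus theorem under the assumptions A1–A4 of [1], recalled in Section IV. The only result quoted is the convergence of $L^2$-bounded martingales. Boundedness of the iterates costs nothing, because they approach the sampling probabilities. We remove the noise *before* passing to windows, so no cross terms arise and a window is described by a *sum* of Laplacians. No transition matrices, moment recursions, eigenvalues or changes of basis are needed.

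(ii) We determine when the common value converges. The theorem in [1] writes the limit as a series and asserts its finiteness when the bias is of the order of the step size. We recover this, give an exact criterion, and show that under A1–A4 alone the series can oscillate.

(iii) We prove asymptotic normality of the disagreement from the same scalar lemma. This requires i.i.d. weights, constant coefficients, a smaller bias, a deterministic limiting sample covariance and a stability condition. Our covariance differs from the one printed in [1] for random networks, and an example shows that the change is necessary.

The individual devices are classical. Perturbing the state by a noise sum is standard in stochastic approximation [4]; see [11] for a recent variant. The quadratic disagreement of a balanced digraph is used in [12], and over windows in [5], [8], [9]. The scalar lemma is a form of Chung's lemma [13]. The characteristic function argument in Section V is Fabian's [14], as presented by Renlund [15]. Our contribution is to combine these devices so that the general convergence theorems become unnecessary.

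Sections II and III set up the model. Section IV proves consensus and consistency, and Section V proves asymptotic normality. Section VI gives two examples, and Section VII concludes.

### A. Notations

We write $[N]=\{1,\dots,N\}$. The unit row vectors of $\mathbb R^M$ are $e_1,\dots,e_M$, and $\mathbf 1$ is the column of $N$ ones. The Euclidean norm is $|\cdot|$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The matrix $\Gamma=I-\frac1N\mathbf 1\mathbf 1^\top$ subtracts the average row from every row.

## II. Preliminaries

### A. Graph Theory

A nonnegative $N\times N$ matrix $W=[w_{ij}]$ defines a digraph on $[N]$, with an edge $(i,j)$ whenever $w_{ij}>0$. The digraph is *strongly connected* if directed paths join all ordered pairs of vertices. The matrix is *doubly stochastic* if all its row and column sums are one. In that case the Laplacian $I-W$ commutes with $\Gamma$. Moreover, for every matrix $Z$ with rows $Z_1,\dots,Z_N$, expanding the squares gives

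$$2\langle Z,(I-W)Z\rangle=\sum_{i,j}w_{ij}|Z_i-Z_j|^2. \tag{1}$$

### B. Distributed Learning of Distributions

There are $N\ge2$ agents, and agent $i$ starts with an opinion $X_i\in[M]$. Each agent wants to learn the histogram

$$\Pi=\frac1N\sum_{i=1}^N e_{X_i}.$$

Agent $i$ keeps an estimate $Q_{i,k}\in\mathbb R^M$ at time $k$, starting from $Q_{i,0}=e_{X_i}$.

## III. Problem Setup

### A. Algorithm Formulation

In round $k$, agent $i$ draws a message $Y_{i,k}\in\{0,e_1,\dots,e_M\}$, where $0$ means silence. The mean $P_{i,k}$ of the message is determined by the past. Typically it is $Q_{i,k}$ or a censored version of it.

Let $Q_k,P_k,Y_k$ be the $N\times M$ matrices with these rows. The algorithm of [1], [3] is

$$Q_{k+1}=Q_k+\delta_k\big[(W_k-B_k)Y_k-A_kQ_k\big]. \tag{2}$$

Here $\delta_k$ is a deterministic step size and $W_k$ is the random weight matrix. The matrices $A_k,B_k$ are nonnegative and diagonal, and may be random.

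Let $\mathcal F_k$ be the history before round $k$, so that $Q_k$ and $P_k$ are $\mathcal F_k$-measurable. As in the calculation in [1, Appendix A], each round uses fresh randomness:

- $W_k$ is independent of $\mathcal F_k$.
- Given $\mathcal F_k$, the samples $Y_k$ are independent of $(W_k,B_k)$ and have mean $P_k$.

In particular, the entries of $P_k$ lie in $[0,1]$.

## IV. Consensus and Consistency

We use the assumptions of [1]. Our window length $T$ is $T+1$ there.

**A1.** $\delta_k>0$, $\sum_k\delta_k=\infty$, $\sum_k\delta_k^2<\infty$, and $1/\delta_{k+1}-1/\delta_k\to\delta\ge0$.

**A2.** The $W_k$ are independent and doubly stochastic, with means $\bar W_k=[\bar w^k_{ij}]$. Every nonzero $\bar w^k_{ij}$ is at least a fixed $\tau>0$. For some fixed $T$ and every $k$, the union of the digraphs of $\bar W_k,\dots,\bar W_{k+T-1}$ is strongly connected.

**A3.** $\|P_k-Q_k\|\to0$ a.s.

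**A4.** $A_k+B_k=I$.

Following [1], put

$$\begin{aligned}
L_k&=I-\bar W_k,\\
C_k&=(\bar W_k-B_k)(P_k-Q_k),\\
M_k&=(W_k-B_k)(Y_k-P_k)+(W_k-\bar W_k)P_k.
\end{aligned}$$

By A4, the update (2) becomes

$$Q_{k+1}=Q_k+\delta_k(-L_kQ_k+C_k+M_k). \tag{3}$$

We need two elementary facts.

**Lemma IV.1.** *Let $v_n\ge0$, $0<a_n\to0$ and $\sum_n a_n=\infty$. If $v_{n+1}\le(1-a_n)v_n+o(a_n)$, then $v_n\to0$.*

*Proof.* Fix $\epsilon>0$. For large $n$ we have $a_n<1$ and $v_{n+1}-\epsilon\le(1-a_n)(v_n-\epsilon)$. Iterating gives $\limsup v_n\le\epsilon$, since the product of the factors $1-a_n$ tends to zero. ∎

**Lemma IV.2.** *Under A1, A2 and A4, the $M_k$ are bounded by a constant, $E[M_k\mid\mathcal F_k]=0$, and $\sum_k\delta_kM_k$ converges a.s.*

The proof is in Appendix A. We can now state the main result.

**Theorem IV.1 (Consensus).** *Assume A1–A4, and let*

$$q_k=\Pi+\frac1N\sum_{j<k}\delta_j\mathbf 1^\top(W_j-B_j)(Y_j-Q_j).$$

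*The following statements hold with probability one.*

*(a) $Q_{i,k}-q_k\to0$ for every agent $i$. Hence $Q_k$ converges exactly when the series $q^*=\lim_k q_k$ converges, and then $Q_{i,k}\to q^*$ for every $i$.*

*(b) The series $q^*$ converges if and only if $\sum_k\delta_k\mathbf 1^\top A_k(P_k-Q_k)$ converges. In particular, if $\|P_k-Q_k\|=O(\delta_k)$, then all estimates converge to the finite limit $q^*$.*

*Proof.* Since $\mathbf 1^\top(W_k-B_k)=\mathbf 1^\top A_k$, equation (2) shows that $q_k$ is the average row of $Q_k$. Thus (a) says that $\Gamma Q_k\to0$. Fix a sample path on which $P_k-Q_k\to0$ and $\sum_k\delta_kM_k$ converges. The rest of the proof is deterministic.

*Step 1: remove the noise.* Set

$$Z_k=\Gamma\Big(Q_k+\sum_{j\ge k}\delta_jM_j\Big).$$

Then $Z_k=\Gamma Q_k+o(1)=\Gamma P_k+o(1)$. So $Z_k$ is bounded, and it suffices to prove $Z_k\to0$. The term $M_k$ cancels when we take differences in (3), and $C_k\to0$. Hence

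$$Z_{k+1}-Z_k=\delta_k(-L_k\Gamma Q_k+\Gamma C_k)=-\delta_kL_kZ_k+o(\delta_k). \tag{4}$$

*Step 2: add up one window.* By (4), $Z_{k+1}-Z_k\to0$. By A1, $\delta_k/\delta_{k+1}\to1$. For $0\le s<T$ we therefore have $Z_{k+s}=Z_k+o(1)$ and $\delta_{k+s}=\delta_k+o(\delta_k)$. Summing (4) over these $T$ steps gives

$$Z_{k+T}=Z_k-\delta_k\mathcal L_kZ_k+o(\delta_k),\qquad \mathcal L_k=L_k+\dots+L_{k+T-1}. \tag{5}$$

*Step 3: use connectivity.* Let $Z$ be any matrix whose average row is zero. Let $\ell$ be the largest distance $|Z_i-Z_j|$ along an edge of the union graph in A2. Any two rows are within $N\ell$ of each other. Hence each row is within $N\ell$ of the average, and $\|Z\|^2\le N^3\ell^2$. Keeping only the longest edge in (1), we get

$$2\langle Z,\mathcal L_kZ\rangle\ge\tau\ell^2\ge\tau N^{-3}\|Z\|^2. \tag{6}$$

Taking squared norms in (5) now yields

$$\|Z_{k+T}\|^2\le(1-\tau N^{-3}\delta_k)\|Z_k\|^2+o(\delta_k).$$

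Since $\delta_{nT+s}/\delta_{nT}\to1$ for each $s<T$, we have $\sum_n\delta_{nT}=\infty$. Lemma IV.1 gives $Z_{nT}\to0$. The increments of $Z_k$ tend to zero, so $Z_k\to0$. This proves (a).

For (b), multiply (3) by $\mathbf 1^\top$ to obtain

$$N(q_{k+1}-q_k)=\delta_k\mathbf 1^\top A_k(P_k-Q_k)+\delta_k\mathbf 1^\top M_k.$$

The last terms form a convergent series, which proves the criterion. If $\|P_k-Q_k\|=O(\delta_k)$, the other terms are $O(\delta_k^2)$ and are summable. ∎

**Corollary 1 (Strong consistency).** *If A1–A4 hold and $B_k\equiv I$, then $Q_{i,k}\to\Pi$ a.s. for every $i$.*

*Proof.* Here $\mathbf 1^\top(W_k-B_k)=0$, so $q_k=\Pi$ for all $k$. ∎

**Remark IV.1.** Theorem IV.1 of [1] writes the conclusion as $Q_{i,k}\to q^*$ and then asserts that $q^*$ is finite when $\|P_k-Q_k\|=O(\delta_k)$. Its first assertion has to be read as in (a), because Example 1 below satisfies A1–A4 and has no limit. With this necessary reading, the theorem above contains both assertions under the same hypotheses.

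## V. Asymptotic Normality

A matrix is called *stable* if all its eigenvalues have negative real part. The next result is the case of [6, Theorem 3.3.1] that we need. It follows from two more applications of Lemma IV.1.

**Lemma V.1.** *Assume A1, and let $F$ be a deterministic matrix such that $G=F+\frac\delta2I$ is stable. Suppose that*

$$\xi_{k+1}=\xi_k+\delta_k(F\xi_k+\varepsilon_k+\nu_k),$$

*where $\nu_k=o(\sqrt{\delta_k})$ a.s. Suppose also that $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable and bounded by a constant, that $E[\varepsilon_k\mid\mathcal F_k]=0$, and that $E[\varepsilon_k\varepsilon_k^\top\mid\mathcal F_k]$ converges a.s. to a deterministic matrix $S_0$. Then*

$$\frac{\xi_k}{\sqrt{\delta_k}}\xrightarrow{d}\mathcal N(0,S),\qquad S=\int_0^\infty e^{Gs}S_0e^{G^\top s}\,ds. \tag{7}$$

*Proof.* The matrix $U=\int_0^\infty e^{G^\top s}e^{Gs}ds$ is positive definite and satisfies $G^\top U+UG=-I$. After replacing $\xi_k$ by $U^{1/2}\xi_k$, we may therefore assume that $G+G^\top$ is negative definite. By A1,

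$$r_k:=\sqrt{\delta_k/\delta_{k+1}}=1+\tfrac\delta2\delta_k+o(\delta_k),\qquad G_k:=r_k(I+\delta_kF)=I+\delta_kG+o(\delta_k).$$

Thus $\|G_k\|_{\rm op}\le1-c\delta_k$ for some $c>0$ and all large $k$.

Define $u_0=0$ and $u_{k+1}=G_ku_k+r_k\sqrt{\delta_k}\,\varepsilon_k$. The distance $v_k=|\xi_k/\sqrt{\delta_k}-u_k|$ satisfies $v_{k+1}\le(1-c\delta_k)v_k+o(\delta_k)$ a.s. By Lemma IV.1, $v_k\to0$ a.s., so it is enough to find the limit law of $u_k$.

Put $\varphi_k(t)=Ee^{\mathrm i t^\top u_k}$ and $\gamma(t)=e^{-t^\top St/2}$, and fix $R>0$. Bounded convergence gives $E[\varepsilon_k\varepsilon_k^\top\mid\mathcal F_k]\to S_0$ in $L^1$. Conditioning on $\mathcal F_k$ and expanding the exponential to second order, we obtain, uniformly for $|t|\le R$,

$$\varphi_{k+1}(t)=\big(1-\tfrac12\delta_kt^\top S_0t\big)\varphi_k(G_k^\top t)+|t|^2o(\delta_k). \tag{8}$$

Since $GS+SG^\top=-S_0$, we have $G_kSG_k^\top=S-\delta_kS_0+o(\delta_k)$. Hence (8) also holds with $\gamma$ in place of both $\varphi_k$ and $\varphi_{k+1}$.

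Let

$$D_k=\sup_{0<|t|\le R}\frac{|\varphi_k(t)-\gamma(t)|}{|t|},$$

which is finite because each $u_k$ is bounded. For large $k$, the prefactor in (8) lies in $[0,1]$ and $|G_k^\top t|\le(1-c\delta_k)|t|$. Subtracting the two versions of (8) gives $D_{k+1}\le(1-c\delta_k)D_k+o(\delta_k)$. Lemma IV.1 yields $D_k\to0$. Since $R$ is arbitrary, Lévy's continuity theorem proves (7). ∎

To apply the lemma, let $\operatorname{vec}$ stack the rows of a matrix into one column. Let $T_1$ be an $(N-1)\times N$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$, so that $T_1^\top T_1=\Gamma$. We keep A1 and A4, and assume the following.

**A2′.** The $W_k$ are i.i.d. and doubly stochastic, and the digraph of their mean $\bar W$ is strongly connected.

**A3′.** $\|P_k-Q_k\|=o(\sqrt{\delta_k})$ a.s.

**A4′.** $B_k\equiv B$ is deterministic and constant.

**A5.** The conditional covariance $\Sigma_k$ of $\operatorname{vec}Y_k$ given $\mathcal F_k$ converges a.s. to a deterministic matrix $\Sigma$.

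**A6.** With $F=\big(T_1(\bar W-I)T_1^\top\big)\otimes I_M$, the matrix $G=F+\frac\delta2I$ is stable.

**Remark V.1.** Conditions A2′ and A3′ imply A2, with $T=1$, and A3. Our A3′ is weaker than the condition $o(\delta_k)$ in [1]. Condition A6 is not listed in [1, Theorem V.1], but it is imposed in the proof there through the choice of step size. It is automatic when $\delta=0$, because (6) makes $F+F^\top$ negative definite.

**Lemma V.2.** *Assume A1, A2′, A3′, A4, A4′ and A5. Put $\varepsilon_k=\operatorname{vec}(T_1M_k)$ and $K=\big(T_1(W_0-B)\big)\otimes I_M$. Then, a.s.,*

$$E[\varepsilon_k\varepsilon_k^\top\mid\mathcal F_k]\to S_0:=E[K\Sigma K^\top]. \tag{9}$$

The proof is in Appendix B.

**Theorem V.1 (Asymptotic normality).** *Assume A1, A2′, A3′, A4, A4′, A5 and A6. Then $\xi_k=\operatorname{vec}(T_1Q_k)$ satisfies (7), with $G$ from A6 and $S_0$ from (9).*

*Proof.* Multiply (3) by $T_1$ and use $I-\bar W=(I-\bar W)T_1^\top T_1$. This gives the recursion of Lemma V.1, with $\nu_k=\operatorname{vec}(T_1C_k)=o(\sqrt{\delta_k})$. Lemmas IV.2 and V.2 supply the conditions on $\varepsilon_k$. ∎

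**Corollary 2.** *Under the assumptions of Theorem V.1,*

$$\frac{\operatorname{vec}(Q_k-\mathbf 1q_k)}{\sqrt{\delta_k}}\xrightarrow{d}\mathcal N\big(0,(T_1^\top\otimes I_M)S(T_1\otimes I_M)\big).$$

*If $B=I$, then $q_k=q^*=\Pi$, so this is the limit law of the estimation error.*

*Proof.* We have $Q_k-\mathbf 1q_k=T_1^\top(T_1Q_k)$. ∎

**Remark V.2.** The normality proof in [1] takes $B=I$, and we claim the centering at $q^*$ only in that case. The formula printed there has $E[K]\,\Sigma\,E[K]^\top$ in place of (9). The two agree for deterministic weights. In general, (9) has the additional term $E[(K-EK)\Sigma(K-EK)^\top]$, which is nonzero in Example 2.

## VI. Examples

Both examples have $N=M=2$, with $X_1=1$ and $X_2=2$. The two agents sample independently given the past.

**Example 1 (Agreement without a limit).** Take

$$B_k=0,\quad A_k=I,\quad W_k=\tfrac12\mathbf 1\mathbf 1^\top,\quad \delta_k=\frac1{k+3},\quad \eta_k=\frac1{\log(k+3)}.$$

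Since $\sum_k\delta_k\eta_k=\infty$, we can cut time into consecutive finite blocks on each of which the sum of $\delta_k\eta_k$ lies in $[1,2]$. Let $R_k=e_1$ on odd blocks and $R_k=e_2$ on even blocks, and set

$$P_{i,k}=(1-\eta_k)Q_{i,k}+\eta_kR_k.$$

All estimates remain probability vectors, and A1–A4 hold. The series in Theorem IV.1(b) is $2\sum_k\delta_k\eta_k(R_k-q_k)$. Outside a null set, convergence of $q_k$ to some $q$ would force the block sums of this series to tend to zero. That would give both $q=e_1$ and $q=e_2$. So, almost surely, the agents agree asymptotically but their estimates do not converge.

**Example 2 (The covariance of a random network).** Take $B=I$, $A_k=0$ and $\delta_k=(k+3)^{-3/4}$, so that $\delta=0$ and $\delta_k<1/2$. Let $\theta_k$ be i.i.d. fair bits. Let $W_k$ be the identity if $\theta_k=0$, and the matrix that swaps the two agents if $\theta_k=1$.

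We write the rows of $Q_k$ as $(x_k,1-x_k)$ and $(1-x_k,x_k)$. Let $P_k$ have the same form, with $x_k$ replaced by $0$ if $x_k<\delta_k$ and by $1$ if $x_k>1-\delta_k$. The update preserves this form of $Q_k$ and keeps $x_k$ in $[0,1]$, and $\|P_k-Q_k\|=O(\delta_k)$. By Corollary 1, $x_k\to1/2$ a.s. Hence $P_k=Q_k$ eventually, and all assumptions of Theorem V.1 hold.

With $T_1=(1,-1)/\sqrt2$, we have $T_1(W_k-I)=-2\theta_kT_1$ and $G=-I$. The first entry of $\xi_k$ is $\sqrt2(x_k-\frac12)$. The first entry of $T_1(Y_k-P_k)$ has limiting conditional variance $1/4$. Therefore $(S_0)_{11}=\frac14E[4\theta_0^2]=\frac12$ and $S_{11}=\frac14$, so

$$\frac{x_k-1/2}{\sqrt{\delta_k}}\xrightarrow{d}\mathcal N(0,1/8).$$

The formula in [1] replaces $E[4\theta_0^2]=2$ by $(E[2\theta_0])^2=1$ and gives the variance $1/16$.

## VII. Conclusions

Under A1–A4, consensus for social sampling follows from three short steps: add the noise tail to the state, sum over one window, and bound the disagreement by the longest edge. Convergence of the common value is a separate matter, decided by the accumulated sampling bias. Under the further assumptions of Section V, the same scalar lemma gives a Gaussian limit whose covariance includes the fluctuations of the network.

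## Appendix A. Proof of Lemma IV.2

The entries of $W_k,B_k,Y_k,P_k$ lie in $[0,1]$, so $M_k$ is bounded by a constant. The first term of $M_k$ has mean zero given $\mathcal F_k,W_k,B_k$, and the second has mean zero given $\mathcal F_k$. Since $\sum_k\delta_k^2<\infty$, the partial sums of $\sum_k\delta_kM_k$ form a martingale bounded in $L^2$. Every such martingale converges a.s. [16, Section 12.1]. ∎

## Appendix B. Proof of Lemma V.2

Since $(W_k-\bar W)\mathbf 1=0$,

$$T_1M_k=T_1(W_k-B)(Y_k-P_k)+T_1(W_k-\bar W)\Gamma P_k.$$

The first term is bounded by a constant. The second has norm at most $2\|\Gamma P_k\|$, which is $\mathcal F_k$-measurable and tends to zero a.s. by Theorem IV.1(a) and A3′. Thus only the first term contributes to the limit in (9).

The matrix $W_k$ is independent of $(\mathcal F_k,Y_k)$. The conditional second moment of the vectorized first term is therefore the value at $\Sigma_k$ of the fixed linear map $X\mapsto E[KXK^\top]$. By A5, it converges a.s. to $E[K\Sigma K^\top]$. ∎
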